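\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\KL}[2]{\mathbb{D}\left(#1\,\middle\|\,#2\right)}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\IV}{\vec{V}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\nats}{\mathbb{N}}

\begin{document}

\title{An Elementary Derivation of the\\ Information Velocity of Packet-Erasure Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained derivation of the results of Domanovitz, Philosof, and Khina on in-order transmission over a cascade of independent memoryless packet-erasure links with acknowledgments, whose erasure probabilities take finitely many values. For a single packet, and for a stable steady-state stream with independent identically distributed (i.i.d.) geometric interarrival times, we obtain the information velocity, the error exponent and, for identical links, the finite-length bounds. For every stable stream that is independent of the links and has an almost-sure constant arrival rate, we obtain the velocity by placing the stream between two geometric ones. This covers stationary ergodic and deterministic arrivals, and uses no theorem from queueing theory or large deviations theory. The original work also asserts that such arrivals have the same error exponent as geometric ones. We show that this assertion is false, and determine the correct exponent for i.i.d.\ positive integer interarrival times, constant ones included.
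\end{abstract}

\section{Introduction}
\label{s:intro}

In a multi-hop wireless network, a packet loses time at each relay in two ways: its own transmissions are erased, and it waits behind earlier packets. When the number of hops is large, the natural figure of merit is the number of hops that can be crossed reliably per time step. This is the \emph{information velocity} (IV), a notion due to Polyanskiy (see \cite{HPS}). Below the IV, the decay rate of the probability of missing the deadline is called the \emph{error exponent} (EE).

For a message of one or more bits, the IV has been studied over binary symmetric channels \cite{LS}, erasure channels \cite{CW}, and general discrete memoryless channels \cite{Scarlett}. Streams of packets were treated by Domanovitz, Philosof, and Khina \cite{DPK}. Their main result, for links with erasure probability $p$ and a steady-state stream of rate $\lambda<1-p$, reads
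\begin{equation}
\label{eq:main}
 \IV = 1-\frac{p}{1-\lambda},
 \qquad
 E=\KL{\alpha}{\IV}\quad\text{at every speed }\alpha<\IV .
\end{equation}
It is stated for a single packet ($\lambda=0$), for independent identically distributed (i.i.d.) geometric interarrival times, and for stationary ergodic or deterministic arrivals. It has versions for unequal links and, in the first two cases, comes with finite-length bounds.

The proof in \cite{DPK} treats a single packet by the theorems of Cram\'er and G\"artner--Ellis and by the method of types. It passes to geometric arrivals by the theorems of Hsu--Burke \cite{HB} and Reich \cite{Reich} and the known sojourn-time law of a single queue. For other arrivals it appeals to adaptations, stated without proof, of the Mountford--Prabhakar convergence theorem \cite{MP}. For identical links, the IV can also be approached through the work of Baccelli, Borovkov, and Mairesse \cite{BBM}, who proved that the delay per station in a long tandem converges. Evaluating the limit then calls for the shape function of last-passage percolation with geometric weights \cite{Sep,Joh}.

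In this work we replace these tools by three short arguments.
\begin{itemize}
\item Reweighting a single-packet cascade exponentially in its delay gives another such cascade. This yields the EE, and each of its variational forms then follows from one identity.
\item In distribution, a link delays the entire past of a stable geometric stream by one common geometric amount. This reduces such a stream to a single packet.
\item Up to a time shift that does not depend on the number of links, every stream of rate $\lambda$ lies between geometric streams of rates slightly below and slightly above $\lambda$. This yields the IV for all stable streams that are independent of the links, with no convergence theorem and no shape function.
\end{itemize}
These prove Ths.~III.1--III.3 and Cors.~III.1, III.2, and IV.1 of \cite{DPK}, with the misprints noted in Rem.~\ref{rem:misprints} corrected, and the IV assertion of \cite[Cor.~IV.4]{DPK}. The remaining assertion of that corollary, that the EE depends on the arrivals only through $\lambda$, is false. We give a counterexample, and find the correct EE for i.i.d.\ interarrival times in $\nats$. We claim no formula for the EE of a general ergodic stream.

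Several ingredients are borrowed. The reweighting is Cram\'er's (see \cite[Ch.~2]{DZ}), and our estimate of a binomial tail is the classical one \cite[Ch.~VI.3]{Feller}. The local identity behind the second argument, and its use in an induction, are taken from Bal\'azs, Cator, and Sepp\"al\"ainen \cite[Lems.~4.1--4.2]{BCS}, who treat exponential service times; see \cite[Sec.~8.1]{GRS} for geometric ones. Comparison with a stationary system is a standard device in last-passage percolation \cite{BCS,EJS}. Our contribution is to apply such a comparison directly to the arrival times, to assemble the resulting short proof, and to correct the EE.

Sec.~\ref{s:model} fixes the model. Sec.~\ref{s:single} treats a single packet, and Sec.~\ref{s:stream} treats streams and ends with the counterexample. Sec.~\ref{s:ext}, on which the earlier sections do not depend, derives the corrected EE. Sec.~\ref{s:disc} closes with a discussion.

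\subsection{Notation}

Logarithms are natural, $\nats=\{1,2,\ldots\}$, $[n]=\{1,\ldots,n\}$, $y^+=\max\{y,0\}$, and $0^0=1$. The Kullback--Leibler divergence between probability vectors is $\KL{\cdot}{\cdot}$; a scalar argument $a$ stands for $(a,1-a)$. We index geometric laws by their \emph{failure} probability: for $q\in[0,1)$, the law $\G(q)$ gives mass $(1-q)q^{k-1}$ to $k\in\nats$ and has mean $1/(1-q)$.

\section{Communication Setup}
\label{s:model}

We use the model of \cite{DPK}.

\textit{Links.} Packets cross $r$ links in order. A node repeats its oldest packet until it is acknowledged, and is silent when it holds none. Link $i$ erases each attempt independently with probability $p_i$. Thus, given $p_1,\ldots,p_r$, packet $n$ needs $\tau_{n,i}\sim\G(p_i)$ attempts on link $i$, and these variables are independent.

\textit{Link types.} The $p_i$ take values $P(1),\ldots,P(S)\in[0,1)$. We write $P_*=\max_s P(s)$ and exclude the erasure-free case $P_*=0$. Let $\bQ$ be a probability vector on $[S]$ with positive entries. In the \emph{fixed-type} setting, $rQ(s)+O(1)$ of the links, in any order, have erasure probability $P(s)$. In the \emph{probabilistic} setting, the link types are drawn i.i.d.\ from $\bQ$, and probabilities are averaged over this draw. \emph{Homogeneous} links are the case $S=1$, $P(1)=p$.

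\textit{Source.} Packet $n$ arrives at the integer time $A_n$, independently of the links, and $D_n=A_n-A_{n-1}\ge0$. We follow packet $0$ and set $A_0=0$; only packets $n\le0$ affect it. The stream has \emph{rate} $\lambda>0$ if
\begin{equation}
\label{eq:rate}
 A_{-k}/k\to-1/\lambda \quad\text{almost surely as }k\to\infty,
\end{equation}
and is \emph{stable} if $\lambda<1-P_*$. By the ergodic theorem, \eqref{eq:rate} holds for stationary ergodic interarrival times of mean $1/\lambda$. A \emph{geometric stream} of rate $\lambda$ has i.i.d.\ $D_n\sim\G(1-\lambda)$.

\textit{Departures.} Put $B_{n,0}=A_n$. Packet $n$ clears link $i$ at time
\begin{equation}
\label{eq:rec}
 B_{n,i}=\max\{B_{n,i-1},B_{n-1,i}\}+\tau_{n,i}.
\end{equation}
As usual \cite{Loynes}, the \emph{steady state} is the increasing limit of systems started empty in the ever more distant past. Unrolling \eqref{eq:rec}, it is given by
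\begin{equation}
\label{eq:steady}
 B_{n,i}=\sup_{k\le n}\Big\{B_{k,i-1}+\sum_{j=k}^{n}\tau_{j,i}\Big\}.
\end{equation}
The end-to-end delay is $T=B_{0,r}$. For a single packet, $T=\sum_{i=1}^r\tau_{0,i}$.

\textit{Velocity and exponent.} The arrive-failure probability for a deadline $N$ is $P_e(N)=\Pr(T>N)$.\footnote{In \cite{DPK} a supremum over packets is taken. It changes nothing when the interarrival times are stationary, since all packets then have the same delay law.} With $r=\lceil\alpha N\rceil$, the IV is the supremum of the $\alpha>0$ for which $P_e(N)\to0$, and the EE is $E=\lim_{N\to\infty}-\frac1N\log P_e(N)$. If
\begin{equation}
\label{eq:lln}
 T/r\to1/\IV\quad\text{in probability as }r\to\infty,
\end{equation}
then $P_e(N)\to0$ for $\alpha<\IV$ and $P_e(N)\to1$ for $\alpha>\IV$. We will always identify the IV by proving \eqref{eq:lln}.

\section{Single-Packet Transmission}
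\label{s:single}

\subsection{Homogeneous Links}

\begin{thm}
\label{thm:homo}
For a single packet over homogeneous links, \eqref{eq:lln} holds with $\IV=1-p$, and $E=\KL{\alpha}{1-p}$ for $0<\alpha<\IV$. Moreover, let $2\le r<(1-p)N$ and put
\[
 a=\frac{r-1}{N},\qquad \delta=\KL{a}{1-p},\qquad
 \beta=\sqrt{\frac{N}{(r-1)(N-r+1)}}\;e^{-N\delta}.
\]
Then
\begin{gather}
 \frac{\beta}{\sqrt8}\le P_e(N)\le\frac{\beta}{\sqrt{2\pi}}\cdot\frac{1-p}{1-e^{-\delta}},
 \label{eq:bounds}\\
 P_e(N)\le\exp\left\{-(N-1)\KL{\tfrac{r}{N-1}}{1-p}\right\}.
 \label{eq:chernoff}
\end{gather}
\end{thm}

\begin{IEEEproof}
The law of large numbers gives \eqref{eq:lln}. Let $v=1-p$. At each step the packet advances with probability $v$, so
\[
 P_e(N)=\sum_{j=0}^{r-1}b_j,\qquad b_j=\binom Nj v^jp^{N-j},\qquad
 \frac{b_{j-1}}{b_j}=\frac{jp}{(N-j+1)v}.
\]
For $j<r$ this ratio is at most $\frac{ap}{(1-a)v}<1$. Hence
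\[
 b_{r-1}\le P_e(N)\le\frac{v\,b_{r-1}}{1-p/(1-a)}\le\frac{v\,b_{r-1}}{1-e^{-\delta}},
\]
where the second inequality sums a geometric series, and the third holds because $\delta$ is an average of $\log\frac{1-a}{p}$ and the smaller number $\log\frac av$. Stirling's bounds \cite[Ch.~4.7]{Ash} state that, for $0<k<N$,
\[
 \frac1{\sqrt8}\le\sqrt{\frac{k(N-k)}{N}}\binom Nk\Big(\frac kN\Big)^k\Big(1-\frac kN\Big)^{N-k}\le\frac1{\sqrt{2\pi}}.
\]
For $k=r-1$ the middle expression is $b_{r-1}/\beta$. This proves \eqref{eq:bounds}, and the EE follows on letting $a\to\alpha$.

For \eqref{eq:chernoff}, let $u=r/(N-1)$. If $u\le v$, take $x=(1-u)/p\ge1$, as in \cite{DPK}. Markov's inequality gives $P_e(N)\le x^{1-N}\E{x^T}=x^{1-N}(xv/u)^r$, which is \eqref{eq:chernoff}.

There remains the boundary case $r/N<v<u$, in which this $x$ is not admissible. Let $t=N-r$. If $t\ge2$, then $\KL{u}{v}\le\KL{u}{r/N}$ shows that the right side of \eqref{eq:chernoff} is at least
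$(1-\frac1N)^{N-1}(1+\frac1{t-1})^{t-1}\ge 2/e$.
On the other hand $P_e(N)\le1/2$, because $v>r/N$ and the binomial law with parameters $N$ and $r/N$ has median $r$ \cite{KB}. If $t=1$, then $Np<1$, and so $b_{j-1}/b_j\le1/2$ for $j\le N-1$. Thus $P_e(N)\le b_{N-1}=Npv^{N-1}\le v^{N-1}$, which is \eqref{eq:chernoff}.
\end{IEEEproof}

\begin{remark}
The upper bounds are those of \cite[Th.~III.1]{DPK}, and the lower bound is larger than the one there by the factor $1/(1-p)$. For $r=1$, $\beta$ is undefined and $P_e(N)=p^N$; the proof of \eqref{eq:chernoff} still applies.
\end{remark}

\subsection{Heterogeneous Links}

We treat the two settings together. For $1\le x<1/P_*$, let $m_s(x)=\frac{1-P(s)}{1-P(s)x}$ and define
\begin{equation}
\label{eq:Lambda}
\begin{aligned}
 \Lambda(x)&=\sum_sQ(s)\log m_s(x), & Q_x(s)&=Q(s) &&\text{(fixed-type)},\\
 \Lambda(x)&=\log\sum_sQ(s)m_s(x), & Q_x(s)&=Q(s)m_s(x)e^{-\Lambda(x)} &&\text{(probabilistic)}.
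\end{aligned}
\end{equation}

\begin{thm}
\label{thm:hetero}
For a single packet, in either setting, \eqref{eq:lln} holds with
$\IV=\big(\sum_s\frac{Q(s)}{1-P(s)}\big)^{-1}$. For $0<\alpha<\IV$, the EE is
\begin{equation}
\label{eq:EE}
 E=\sup_{1<x<1/P_*}\big\{(1-\alpha)\log x-\alpha\Lambda(x)\big\},
\end{equation}
and the supremum is attained at the unique solution in $(1,1/P_*)$ of
\begin{equation}
\label{eq:root}
 \sum_s\frac{Q_x(s)}{1-P(s)x}=\frac1\alpha.
\end{equation}
The exponents of the two settings also satisfy
\begin{align}
 E^{\mathrm{fixed}}(\bQ)&=\min_{\mathbf U:\ U(s)\ge\frac{\alpha Q(s)}{1-P(s)}\ \forall s}\ \sum_sU(s)\,\KL{\frac{\alpha Q(s)}{U(s)}}{1-P(s)},
 \label{eq:var1}\\
 E^{\mathrm{prob}}(\bQ)&=\min_{\bQ'}\big\{E^{\mathrm{fixed}}(\bQ')+\alpha\KL{\bQ'}{\bQ}\big\},
 \label{eq:var2}
\end{align}
where $\mathbf U$ and $\bQ'$ range over probability vectors on $[S]$.\footnote{In \eqref{eq:var2}, $E^{\mathrm{fixed}}(\bQ')$ is the supremum \eqref{eq:EE} for the link types in the support of $\bQ'$. It is zero when $\alpha$ is not below the IV of $\bQ'$.}
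\end{thm}

\begin{IEEEproof}
The link delays are independent with bounded variances, and $\E{T}=r/\IV+O(1)$. Chebyshev's inequality gives \eqref{eq:lln}.

To find the EE, write $\mathbb E_x$ for expectation after reweighting each outcome by $x^T/\E{x^T}$. Then
\begin{equation}
\label{eq:tilt}
 P_e(N)=x^{-N}\,\E{x^T}\cdot\mathbb E_x\big[x^{N-T}\mathbf 1\{T>N\}\big].
\end{equation}
The identity
\[
 x^{k-1}\cdot(1-P(s))P(s)^{k-1}=m_s(x)\cdot(1-P(s)x)(P(s)x)^{k-1}
\]
shows that
\begin{equation}
\label{eq:mgf}
 \E{x^T}=x^re^{r\Lambda(x)+O(1)},
\end{equation}
and that the reweighted system is a cascade in the same setting, with erasure probabilities $P(s)x$ and type $\bQ_x$. Its mean delay per link is the left side of \eqref{eq:root}, which equals $1+x\Lambda'(x)$. This mean increases strictly, since its derivative in $\log x$ is the variance per link. It runs from $1/\IV$ at $x=1$ to $\infty$ at $x=1/P_*$. So \eqref{eq:root} has a unique solution $x$, and this solution attains the supremum in \eqref{eq:EE}.

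Fix this $x$. The reweighted delay has mean $N+O(1)$ and variance of order $N$. By the central limit theorem, it lies in $(N,N+\sqrt N]$ with probability at least some $c>0$ for large $N$. The last factor in \eqref{eq:tilt} is therefore between $cx^{-\sqrt N}$ and $1$, and \eqref{eq:EE} follows from \eqref{eq:mgf}.

For \eqref{eq:var1}, put $a_s=\alpha Q(s)/U(s)$. By the definition of the divergence,
\[
 \KL{a_s}{1-P(s)}=(1-a_s)\log x-a_s\log m_s(x)+\KL{a_s}{1-P(s)x}.
\]
Averaging with weights $U(s)$, the objective in \eqref{eq:var1} equals $E^{\mathrm{fixed}}(\bQ)+\sum_sU(s)\KL{a_s}{1-P(s)x}$. The last sum is nonnegative. It vanishes for $U(s)=\alpha Q(s)/(1-P(s)x)$, which is feasible by \eqref{eq:root}.

For \eqref{eq:var2}, take $x$ and $\bQ_x$ from the probabilistic setting. For every $\bQ'$,
\begin{align*}
 E^{\mathrm{fixed}}(\bQ')+\alpha\KL{\bQ'}{\bQ}
 &\ge(1-\alpha)\log x-\alpha\sum_sQ'(s)\log m_s(x)+\alpha\KL{\bQ'}{\bQ}\\
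 &=E^{\mathrm{prob}}(\bQ)+\alpha\KL{\bQ'}{\bQ_x},
\end{align*}
where the inequality follows from \eqref{eq:EE} and the equality from \eqref{eq:Lambda}. For $\bQ'=\bQ_x$ the last divergence vanishes, and the inequality is tight because the same $x$ solves \eqref{eq:root} for the fixed type $\bQ_x$.
\end{IEEEproof}

\begin{cor}
\label{cor:sublinear}
Let $1\le r=o(N)$, and in the fixed-type setting let at least one link have erasure probability $P_*$. Then $-\frac1N\log P_e(N)\to-\log P_*$ for a single packet.
\end{cor}

\begin{IEEEproof}
A worst link is present with probability at least $\min_sQ(s)$, and it needs more than $N$ attempts with probability $P_*^N$. Conversely, \eqref{eq:tilt} and \eqref{eq:mgf} give $P_e(N)\le x^{-N}e^{o(N)}$ for every $x\in(1,1/P_*)$.
\end{IEEEproof}

\begin{remark}
\label{rem:misprints}
In the probabilistic setting, \eqref{eq:root} rearranges to $\sum_sQ(s)(1-P(s))\frac{1-\alpha-P(s)x}{(1-P(s)x)^2}=0$, its form in \cite[Th.~III.3]{DPK}. In \cite[Ths.~III.2--III.3, Cor.~III.2]{DPK}, $\min_sP(s)$ is printed where the worst link's value $P_*$ is needed.
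\end{remark}

\section{Positive Arrival Rate}
\label{s:stream}

All streams from here on are in the steady state \eqref{eq:steady}.

\subsection{IID Geometric Interarrival Times}

The next theorem describes the whole output stream up to packet $0$. In this form it passes from one link to many with no separate argument for the independence of the delays.

\begin{thm}
\label{thm:shift}
Consider a geometric stream of rate $\lambda$ and given erasure probabilities $p_1,\ldots,p_r<1-\lambda$. Let $Z_i\sim\G\big(\frac{p_i}{1-\lambda}\big)$, $i\in[r]$, be independent of each other and of the stream. Then
\[
 (B_{n,r})_{n\le0}\quad\text{has the same law as}\quad(A_n+Z_1+\cdots+Z_r)_{n\le0}.
\]
\end{thm}

\begin{IEEEproof}
By \eqref{eq:steady}, delaying all the inputs of a link by a common amount delays all its outputs by that amount. By induction it therefore suffices to treat one link. Drop the link index and let $q=p/(1-\lambda)$.

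Let $W_n=B_n-A_n$ be the delay of packet $n$, and let $D_n'=B_n-B_{n-1}$. Recursion \eqref{eq:rec} reads
\begin{equation}
\label{eq:swap}
 D_n'=\tau_n+(D_n-W_{n-1})^+,\qquad W_n=\tau_n+(W_{n-1}-D_n)^+.
\end{equation}
In words, the link keeps the difference of the pair $(D_n,W_{n-1})$ and replaces its minimum by $\tau_n$. Now let $D\sim\G(1-\lambda)$ and $W\sim\G(q)$ be independent. Since $(1-\lambda)q=p$,
\[
 \Pr(D=d,W=w)=\lambda(1-q)\cdot p^{\min\{d,w\}-1}\cdot(1-\lambda)^{(d-w)^+}q^{(w-d)^+}.
\]
So the minimum has law $\G(p)$ and is independent of the difference. Replacing it by an independent $\G(p)$ variable leaves the law of the pair unchanged.

Discard the packets before $-\ell$, and let packet $-\ell$ depart at time $A_{-\ell}+Z$, where $Z\sim\G(q)$ is independent of everything else. Apply the last observation to \eqref{eq:swap} for $n=-\ell+1,\ldots,0$. At step $n$, the variables $W_{n-1}\sim\G(q)$, $D_n$, and $\tau_n$ are independent of each other and of the earlier $D'_j$. Hence $(D'_{-\ell+1},\ldots,D'_0,W_0)$ has the law of $(D_{-\ell+1},\ldots,D_0,Z)$. As $B_0=W_0$, the departure times in this system have the law of $(A_n+Z)_{-\ell\le n\le0}$.

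Finally, these departure times are given by \eqref{eq:steady} with $k\ge-\ell$ and with $Z$ in place of $\tau_{-\ell}$. For fixed $n$, the one altered term, $A_{-\ell}+Z+\sum_{j=-\ell+1}^n\tau_j$, tends to $-\infty$ almost surely as $\ell\to\infty$, because $1/(1-p)<1/\lambda$. The departure times thus converge almost surely to the steady-state ones, which inherit their law.
\end{IEEEproof}

Taking $n=0$ shows that $T$ has the law of $Z_1+\cdots+Z_r$, which is a single-packet delay. In the probabilistic setting this holds conditionally on $p_1,\ldots,p_r$. We obtain the following.

\begin{cor}
\label{cor:geo}
For a stable geometric stream of rate $\lambda$, Ths.~\ref{thm:homo} and \ref{thm:hetero} and Cor.~\ref{cor:sublinear} hold with every erasure probability divided by $1-\lambda$. In particular, \eqref{eq:lln} holds with $\IV$ equal to
\begin{equation}
\label{eq:V}
 \IV(\lambda)=\Bigg(\sum_s\frac{Q(s)}{1-P(s)/(1-\lambda)}\Bigg)^{-1}.
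\end{equation}
\end{cor}

\subsection{Stationary Ergodic and Deterministic Arrivals}

Substituting \eqref{eq:steady} into itself gives the familiar representation (see, e.g., \cite{Ganesh})
\begin{equation}
\label{eq:sup}
 T=\sup_{k\ge0}\{A_{-k}+H_k\},\qquad
 H_k=\max_{-k=n_0\le n_1\le\cdots\le n_r=0}\ \sum_{i=1}^r\sum_{j=n_{i-1}}^{n_i}\tau_{j,i}.
\end{equation}
All we need to know about $H_k$ is that it depends on the links alone.

\begin{thm}
\label{thm:ergodic}
Consider, in either setting, any stream that is independent of the links and has a rate $\lambda\in(0,1-P_*)$ in the sense of \eqref{eq:rate}. Then $T/r\to1/\IV(\lambda)$ in probability. In particular, the IV is \eqref{eq:V} for stationary ergodic or deterministic interarrival times of mean $1/\lambda$.
\end{thm}

\begin{IEEEproof}
Take $0<\lambda_-<\lambda<\lambda_+<1-P_*$. Let $A^\pm$ be geometric streams of rates $\lambda_\pm$, independent of the links, and let $T^\pm$ be their delays for the same variables $\tau_{n,i}$. By \eqref{eq:rate}, both $A_{-k}-A^+_{-k}$ and $A^-_{-k}-A_{-k}$ tend to $-\infty$ almost surely. They are therefore bounded above by an almost surely finite random variable $K$, which does not depend on $r$. By \eqref{eq:sup},
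\[
 T^--K\le T\le T^++K .
\]
Divide by $r$. Then $K/r\to0$, and $T^\pm/r\to1/\IV(\lambda_\pm)$ in probability by Cor.~\ref{cor:geo}. Since \eqref{eq:V} is continuous, letting $\lambda_\pm\to\lambda$ completes the proof.
\end{IEEEproof}

\begin{remark}
Arrivals at times $\lfloor n/\lambda\rfloor$ with rational $\lambda$ are covered as well. Seen from its different packets, such a stream has finitely many possible pasts, and Th.~\ref{thm:ergodic} applies to each of them.
\end{remark}

The shift $K$ does not affect the IV, but it may be of order $N$ with a probability that does affect the EE. The next result disproves the EE assertion of \cite[Cor.~IV.4]{DPK}, both for $r=\lceil\alpha N\rceil$ and for $r=o(N)$.

\begin{prop}
\label{prop:counter}
Consider homogeneous links, $0<\lambda<1-p$, and $\varepsilon\in(0,1)$. There is a stream with i.i.d.\ interarrival times in $\nats$ of mean $1/\lambda$ such that, for any $r=r(N)\ge1$,
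\[
 \limsup_{N\to\infty}-\frac1N\log P_e(N)\le\frac1p\log\frac1{1-\varepsilon}.
\]
\end{prop}

\begin{IEEEproof}
With probability $1-\varepsilon$ let $D_n=1$, and otherwise let $D_n$ be geometric with mean $1+(1/\lambda-1)/\varepsilon$. Put $k=\lceil N/p\rceil$. With probability at least $(1-\varepsilon)^k$ we have $A_{-k}=-k$, and then $T\ge\sum_{j=-k}^0\tau_{j,1}-k$ by \eqref{eq:steady}. The right side is independent of the arrivals, and its ratio to $N$ tends to $1/(1-p)>1$ in probability. Hence $P_e(N)\ge(1-\varepsilon)^k(1-o(1))$.
\end{IEEEproof}

This bound tends to $0$ with $\varepsilon$, whereas the asserted exponent is positive and does not depend on $\varepsilon$.

\section{Extension: The Exponent for IID Interarrival Times}
\label{s:ext}

Comparing exponential moments instead of arrival times gives the correct EE. Let the $D_n$ be i.i.d.\ in $\nats$ with mean $1/\lambda$, where $0<\lambda<1-P_*$. For $x>1$, put
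\[
 \phi(x)=\E{x^{-D_0}},\qquad \mu(x)=\frac{(x-1)\phi(x)}{1-\phi(x)}\in(0,1).
\]
For a geometric stream of rate $\mu$, the transform is $\mu/(x-1+\mu)$, which increases with $\mu$. So $\mu(x)$ is the rate of the geometric stream whose transform at $x$ is $\phi(x)$. Since $\mu(x)\to\lambda$ as $x\downarrow1$, there is a smallest $x_0>1$ with $x_0P_*=1-\mu(x_0)$. Let $\Lambda_\mu$ be the function \eqref{eq:Lambda} for the erasure probabilities $P(s)/(1-\mu)$.

\begin{thm}
\label{thm:renewal}
For such a stream, in either setting and for $0<\alpha<\IV(\lambda)$, the EE exists and equals
\begin{equation}
\label{eq:renewal}
 E=\max_{1<x<x_0}\big\{(1-\alpha)\log x-\alpha\Lambda_{\mu(x)}(x)\big\}.
\end{equation}
\end{thm}

\begin{IEEEproof}
Fix $x=e^\theta\in(1,x_0)$. Consider any two streams with i.i.d.\ interarrival times, with delays $T_1,T_2$ and with transforms $\phi_1<\phi_2$ at $x$. Then
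\[
 \E{x^{T_1}}\le\sum_{k\ge0}\phi_1^k\,\E{x^{H_k}}\le\sum_{k\ge0}\Big(\frac{\phi_1}{\phi_2}\Big)^k\E{x^{T_2}}=\frac{\E{x^{T_2}}}{1-\phi_1/\phi_2},
\]
where the first inequality bounds the supremum in \eqref{eq:sup} by a sum, as in network calculus \cite{Chang}, and the second bounds it from below by its $k$-th term. The constant does not depend on $r$. Compare the given stream with geometric streams of rates slightly above and slightly below $\mu(x)$. These are stable and have finite $\E{x^T}$, since $xP_*<1-\mu(x)$. By Th.~\ref{thm:shift}, \eqref{eq:mgf}, and the continuity of $\Lambda_\mu(x)$ in $\mu$,
\begin{equation}
\label{eq:psi}
 \frac1r\log\E{e^{\theta T}}\to\psi(\theta)\triangleq\theta+\Lambda_{\mu(e^\theta)}(e^\theta),\qquad0<\theta<\log x_0 .
\end{equation}

The function $\psi$ is analytic, and is convex as a limit of convex functions. It tends to $\infty$ at $\log x_0$, so it is strictly convex. By \eqref{eq:Lambda}, $\psi(\theta)/\theta\to1/\IV(\lambda)<1/\alpha$ as $\theta\downarrow0$. Hence $\psi'(\theta_*)=1/\alpha$ for a unique $\theta_*$, and the right side of \eqref{eq:renewal} is $\theta_*-\alpha\psi(\theta_*)$.

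We finish with the usual G\"artner--Ellis argument. Taking $x=e^{\theta_*}$ in \eqref{eq:tilt} gives $P_e(N)\le e^{-N(\theta_*-\alpha\psi(\theta_*))+o(N)}$. Conversely, reweight with $x=e^\theta$, where $\theta_*<\theta<\log x_0$. By \eqref{eq:psi}, $\frac1r\log\mathbb E_x[e^{hT}]\to\psi(\theta+h)-\psi(\theta)$ for small $h$ of either sign. Markov's inequality then shows that $T/r\to\psi'(\theta)>1/\alpha$ in reweighted probability. Thus \eqref{eq:tilt} gives $P_e(N)\ge e^{-r(\theta\psi'(\theta)-\psi(\theta))-o(r)}$, and it remains to let $\theta\downarrow\theta_*$.
\end{IEEEproof}

\begin{cor}
For a stable stream with constant interarrival time $d=1/\lambda\in\nats$ and for $0<\alpha<\IV(\lambda)$, the EE is strictly larger than that of the geometric stream of rate $\lambda$.
\end{cor}

\begin{IEEEproof}
Here $d\ge2$ and $\mu(x)=1/(1+x+\cdots+x^{d-1})<\lambda$, so $x_0>(1-\lambda)/P_*$. Since $\Lambda_\mu(x)$ increases strictly with $\mu$, the claim follows by evaluating \eqref{eq:renewal} at the maximizer for the geometric stream.
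\end{IEEEproof}

For example, let $p=1/4$, $\lambda=1/2$, and $\alpha=1/4$. Geometric arrivals have $E=\KL{1/4}{1/2}\approx0.131$. With one arrival every two steps, $E=\max_{1<x<3}\{\log x-\frac14\log\frac{3x-1}{3-x}\}\approx0.302$, attained at $x=(4+\sqrt7)/3$.

\section{Discussion}
\label{s:disc}

\subsection{What the Proof Uses}

The derivation of the IV for streams consists of Ths.~\ref{thm:shift} and \ref{thm:ergodic}, and its only outside input is the law of large numbers. The ergodic theorem serves just to check \eqref{eq:rate}; stationarity plays no other role in Th.~\ref{thm:ergodic}. The exponents of Sec.~\ref{s:single} and the finite-length bounds add the central limit theorem, Stirling's bounds and, for at most one value of $r$ for each $N$, the median of the binomial law.

\subsection{Velocity Versus Exponent}

The convergence theorem of \cite{MP} describes the stream that leaves a long cascade, and suggests that the cascade forgets the statistics of its source. It does not control the delay accumulated on the way. A rare burst can use up the whole deadline at the first link, as in Prop.~\ref{prop:counter}, and no later link can return that time. Accordingly, the IV depends on the source only through $\lambda$, while for i.i.d.\ interarrival times the EE depends on it through the function $\mu(x)$. This function is constant for geometric streams, and \eqref{eq:renewal} then reduces to the formula of \cite{DPK}.

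\end{document}
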